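Claude

*Autonomous unpublished manuscript*

UDC 519.214

**ON A WIENER TEST FOR THE STRONG LAW OF LARGE NUMBERS AND THE SOLUTIONS OF SAMPLE AVERAGE INCLUSIONS**

# 1 Introduction

The graphical LLN (law of large numbers) of Norkin and Wets (2013) [1], like the closely related law of Shapiro and Xu (2007) [2], concerns an integrably bounded random mapping with closed graph. It asserts that the sample averages $S^\nu$ converge graphically, almost surely (a.s.), to the convexified expectation $\bar S$. The purpose of such a law is to justify solving $S^\nu(x)\ni0$ in place of $\bar S(x)\ni0$, and it does half of this job: cluster points of sampled solutions are true solutions. In the other direction, a true solution is only guaranteed to be a limit of solutions with perturbed right-hand sides [3, Theorem 5.37]. The sampled inclusions themselves may have no solution near it.

This article determines which true solutions are a.s. limits of *exact* sampled solutions. We treat inclusions that depend on the sample through finitely many averages, and isolated solutions of generalized equations with smooth random data. The mappings may be unbounded, as they are for variational inequalities. The averaged data are assumed to have finite variance and, after finitely many convolutions, a bounded density.[^1]

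Earlier work gives sufficient conditions. King and Rockafellar (1993) [4], Gürkan, Özge and Robinson (1999) [5] and Shapiro, Dentcheva and Ruszczyński [6, §5.2] obtain sampled solutions from invertibility or regularity assumptions. More generally, it suffices that the solution survive every small perturbation, that is, be essential in the sense of Fort (1950) [7]. Anisimov and Pflug (2000) [8] prove one-sided limit theorems in distribution. Nutz, San Martín and Tan (2020) [9] show, for a particular game, that some limiting equilibria are not limits of exact ones. Recent laws for mappings, due to Salim [10], Le [11] and Tian and Royset [12], widen the class of mappings or strengthen the mode of convergence. The question studied here remains even when the convergence is uniform, and we know of no earlier necessary and sufficient condition.

Our results are the following.

* Under the two assumptions above, a sample mean enters a Borel set infinitely often if and only if an explicit series of capacities diverges (Theorem 4.1). The series depends on the law only through its expectation. This identifies the a.s. inner and outer limits of the solution sets whenever the inclusion depends on finitely many averages (Theorem 4.3).
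* For semialgebraic sets, the series diverges exactly when an open family of planar cross-sections has area at least of order $r^4$ at distance $r$ from the expectation (Theorem 5.1). For semialgebraic inclusions, both limits can therefore be found by quantifier elimination.
* The same test applies to smooth random functions added to a semialgebraic mapping. This needs a Hölder error bound at the solution and a nondegeneracy condition on the random Taylor coefficients (Theorem 5.3).

The resulting notion of stability differs from the familiar ones. Example 5.4 gives three quadratic equations whose sampled versions are solvable with probability tending to one, yet are a.s. unsolvable infinitely often. For the analogous system of five equations the solution is not essential, yet it is a.s. a limit of exact sampled solutions.

The model for Theorem 4.1 is Wiener's test in the probabilistic form of Itô and McKean (1960) [13]. A Wiener criterion for obstacles of finite strength is due to Dal Maso and Mosco (1987) [14], and the classical criterion was studied for subanalytic sets by Kaiser (2008) [15]. Pairing a second moment bound with a first entrance decomposition is a standard technique, see Benjamini, Pemantle and Peres (1995) [16].

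Section 2 fixes the terminology. Section 3 collects known results and shows that first moments alone lead back to essential solutions. Section 4 proves the test, and Section 5 evaluates it for semialgebraic and smooth inclusions.

[^1]: Discrete laws are thus excluded. So are mappings with randomly located jumps, such as [1, Example 3.4].

# 2 Notation, definitions and preliminaries

Set limits are those of Painlevé and Kuratowski, as in [3]. The letters $c,C$ denote positive constants that may change from line to line.

## 2.1 Sample average inclusions

Let $\xi,\xi_1,\xi_2,\dots$ be independent and identically distributed (iid). Let $S^\nu:\mathbb R^d\rightrightarrows\mathbb R^m$ be the approximation of $\bar S$ built from $\xi_1,\dots,\xi_\nu$, and put
$$Z^\nu=\{x\mid 0\in S^\nu(x)\},\qquad \bar Z=\{x\mid 0\in\bar S(x)\}.$$
The distance to the empty set is $+\infty$.

**2.1 Definition** (attained and essential solutions). *A point $\bar x\in\bar Z$ is* strongly attained *if $\operatorname{dist}(\bar x,Z^\nu)\to0$ a.s., and* weakly attained *if this holds in probability. It is* essential *if, for every closed ball $V$ centered at $\bar x$, the inclusion $\bar S(x)+h(x)\ni0$ has a solution in $V$ whenever $h$ is continuous and $\sup_V|h|$ is small enough.*

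**2.2 Definition** (finite-dimensional models). *The model is* finite-dimensional *if there are an integrable random vector $\eta=\eta(\xi)\in\mathbb R^p$ and a mapping $\Phi:\mathbb R^p\times\mathbb R^d\rightrightarrows\mathbb R^m$ with closed graph such that*
$$S^\nu=\Phi(\eta^\nu,\cdot\,),\qquad \bar S=\Phi(\bar u,\cdot\,),\qquad\text{where}\quad \eta^\nu=\nu^{-1}\sum_{i=1}^\nu\eta(\xi_i),\quad \bar u=\mathbb E\eta .$$

A basic case is $S(\xi,x)=f(\xi,x)+N(x)$, where $f(\xi,\cdot\,)$ is a polynomial mapping of bounded degree with coefficient vector $\eta(\xi)$, and $N$ is the normal cone mapping of a closed convex set. This includes stochastic linear complementarity problems. Optimality systems of polynomial programs with expectation constraints are also of this form.

**2.3 Definition** (admissible laws). *A random vector $\eta\in\mathbb R^p$ is* admissible *if $\mathbb E|\eta|^2<\infty$ and the sum of some finite number of independent copies of $\eta$ has a bounded density.*

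The vector itself need not have a density. It is enough that its characteristic function decay like a negative power.

## 2.2 Thin sets

Let $p\ge3$. The Newtonian potential of a function $\varphi\ge0$ is
$$G\varphi(z)=\int\varphi(w)\,|z-w|^{2-p}\,dw .$$
A *charge* on a Borel set $E\subset\mathbb R^p\setminus\{0\}$ is a Borel function $\varphi$ such that
$$0\le\varphi(z)\le|z|^{-4}\,\mathbf 1_E(z)\quad\text{and}\quad G\varphi(z)\le1\qquad\text{for all }z. \tag{1}$$
Let $\operatorname{cap}E$ be the supremum of $\int\varphi$ over all charges on $E$.

**2.4 Definition** (thin sets). *For a Borel set $B\subset\mathbb R^p$, $p\ge3$, put*
$$A_k=\{z\mid 2^{-k}\le|z|<2^{1-k}\},\qquad \gamma_k(B)=2^{k(p-2)}\operatorname{cap}(B\cap A_k).$$
*The set $B$ is* thin at $\bar u$ *if $\sum_{k\ge1}\gamma_k(B-\bar u)<\infty$. For $p\le2$, it is thin at $\bar u$ if $B\times\mathbb R^2$ is thin at $(\bar u,0)$.*

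The difference from classical thinness is the density bound in (1).[^2] We shall use the scaling rule
$$\varphi(z)=r^{-2}\tilde\varphi(z/r)\quad\Longrightarrow\quad G\varphi(z)=G\tilde\varphi(z/r),\qquad \int\varphi=r^{p-2}\int\tilde\varphi . \tag{2}$$

[^2]: The exponent has a simple origin. Centered Gaussian sample means are distributed as a Brownian motion observed at the times $1/\nu$. Near time $r^2$ these observation times have density $r^{-4}$.

# 3 LLNs and the solutions of inclusions

We first recall the law that motivates the question, and then the tools needed later.

**3.1 Theorem** (graphical LLN, [1]). *Let $S(\xi,x)$ be jointly measurable, with nonempty compact values in $\mathbb R^m$ and closed graph in $x$. Suppose its values are bounded by an integrable function of $\xi$. Then the Minkowski averages $S^\nu$ converge graphically, a.s., to $\mathbb E\operatorname{con}S(\xi,\cdot\,)$.*

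This gives $\operatorname{Limsup}_\nu Z^\nu\subset\bar Z$ a.s. In a finite-dimensional model the same inclusion follows from $\eta^\nu\to\bar u$ and the closedness of the graph of $\Phi$.

**3.2 Theorem** (local limit theorem, [17, Theorem 19.1]). *Let $\eta$ be admissible and centered. For large $l$, the sum of $l$ independent copies of $\eta$ has a continuous density $q_l$, and $l^{p/2}q_l(\sqrt l\,s)$ converges uniformly in $s$ to a nondegenerate Gaussian density.*

In particular, for large $l$,
$$q_l\le Cl^{-p/2},\qquad q_l(s)\ge cl^{-p/2}\quad\text{when }|s|\le4\sqrt l . \tag{3}$$
The characteristic function $\psi$ of $\eta$ satisfies
$$1-|\psi(t)|\ge c\min\{1,|t|^2\}. \tag{4}$$
Indeed, the covariance is nonsingular, $|\psi(t)|<1$ for $t\ne0$, and $\psi$ vanishes at infinity.

We use freely the basic properties of semialgebraic sets [18, 19]: quantifier elimination, dimension theory, uniform bounds on numbers of components, existence of semialgebraic selections, and continuity of semialgebraic functions off a set of lower dimension. Three quantitative facts are also needed.

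(S1) A nonnegative semialgebraic function of $r>0$ either vanishes near $0$ or is asymptotic to $cr^\theta$ as $r\to0$, for some real $\theta$.

(S2) (Łojasiewicz.) Let $g,h$ be continuous semialgebraic functions on a compact semialgebraic set, with $g=0$ wherever $h=0$. Then $|g|\le C|h|^\theta$ for some $\theta>0$.

(S3) ([20].) Let $\Sigma\subset\mathbb R^p$ be semialgebraic of dimension at most $e$, and let $s\le R$. The part of the $s$-neighborhood of $\Sigma$ in a ball of radius $R$ has volume at most $Cs^{p-e}R^e$. Hence a bounded $\Sigma$ is covered by $Cs^{-e}$ balls of radius $s\le1$.

When only integrability is assumed, a sample mean can be steered into any open set that touches its expectation.

**3.3 Proposition** (integrable noise). *Let $O$ be an open subset of a separable Banach space, with $0\in\operatorname{cl}O$. There is a centered integrable random element whose sample means a.s. lie in $O$ infinitely often. In $\mathbb R^p$ it can be chosen with a bounded density.*

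**Proof.** Choose $u_k\in O$ with $\|u_k\|\le2^{-k}$, and $\varepsilon_k>0$ such that the $\varepsilon_k$-ball around $u_k$ lies in $O$. Let $\zeta_0$ be centered and integrable, and standard Gaussian in the case of $\mathbb R^p$. For $k\ge1$ put
$$\zeta_k=(u_k-u_{k+1})(1-\beta_k/\pi_k),$$
where $\beta_k$ is Bernoulli with parameter $\pi_k$ and all the variables are independent. Whatever the $\pi_k$ are, $\sum_{k\ge0}\zeta_k$ is integrable and centered.

Given $\pi_1,\dots,\pi_{k-1}$, choose $\nu_k>\nu_{k-1}$ so that the mean of $\nu_k$ copies of $\zeta_0+\dots+\zeta_{k-1}$ has norm less than $\varepsilon_k$ with probability at least $1-2^{-k}$. Then put $\pi_k=2^{-k}/\nu_k$. With probability at least $1-2^{1-k}$, all $\beta_j$ with $j\ge k$ vanish in the first $\nu_k$ observations, so that $\sum_{j\ge k}\zeta_j=u_k$ in each of them. By the Borel–Cantelli lemma, the mean at time $\nu_k$ lies in $O$ for all large $k$. □

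Suppose $\bar S$ has closed graph and $V$ is a closed ball. The set of $h\in C_0(\mathbb R^d;\mathbb R^m)$ for which $\bar S+h$ has no zero in $V$ is open. By the proposition and the LLN in Banach spaces, a solution is strongly attained under *every* centered integrable additive noise in $C_0$ if and only if it is essential. With finite variance the answer changes.

# 4 A Wiener test for the strong LLN: Finite variance case

The next theorem describes all Borel sets that an admissible sample mean eventually avoids.

**4.1 Theorem** (Wiener test for sample means). *Let $\eta\in\mathbb R^p$ be admissible with expectation $\bar u$, and let $B\subset\mathbb R^p$ be a Borel set. Then*
$$P\{\eta^\nu\in B\text{ for infinitely many }\nu\}=\begin{cases}0,& B\text{ is thin at }\bar u,\\ 1,&\text{otherwise.}\end{cases}$$

**Proof.** If $p\le2$, append two independent standard Gaussian coordinates to $\eta$. We may thus assume $p\ge3$ and $\bar u=0$. Write $\eta_i=\eta(\xi_i)$, $T_\nu=\eta_1+\dots+\eta_\nu$ and $\gamma_k=\gamma_k(B)$. We begin with the divergent case. The convergent case rests on Lemma 4.2 below.

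Suppose $\sum\gamma_k=\infty$. For large $k$ put $n=4^k$, and choose a charge $\varphi$ on $B\cap A_k$ with at least half the maximal mass. Then
$$\varphi\le n^2,\qquad \gamma_k/2\le n^{p/2-1}\int\varphi\le\gamma_k .$$
Define
$$Y_k=n^{-2}\sum_{\nu=n}^{2n-1}\varphi(\eta^\nu).$$
For these $\nu$, (3) shows that the density of $\eta^\nu$ is at least $cn^{p/2}$ on $A_k$. Its conditional density given the first $n/2$ observations is at most $Cn^{p/2}$. The variables $Y_j$ with $j<k$ depend only on those observations. Therefore
$$\mathbb EY_k\ge c\gamma_k,\qquad \mathbb E\,Y_jY_k\le C\gamma_j\gamma_k\quad(j<k). \tag{5}$$

To bound $\mathbb EY_k^2$, put $f_\nu(s)=\varphi(s/\nu)$. For $n\le\mu\le\nu<2n$, (3) and Plancherel's identity give
$$\mathbb E f_\mu(T_\mu)f_\nu(T_\nu)\le Cn^{-p/2}\int f_\mu(s)\,\mathbb Ef_\nu(s+T_{\nu-\mu})\,ds\le Cn^{-p/2}\int|\hat f_\mu|\,|\hat f_\nu|\,|\psi|^{\nu-\mu}\,dt .$$
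Use $2|\hat f_\mu||\hat f_\nu|\le|\hat f_\mu|^2+|\hat f_\nu|^2$, sum the geometric series and apply (4). Since $\int|\hat f|^2|t|^{-2}dt$ is a constant multiple of $\int fGf$, we obtain
$$\begin{aligned}\mathbb EY_k^2&\le Cn^{-4-p/2}\sum_{\nu=n}^{2n-1}\int|\hat f_\nu|^2(1+|t|^{-2})\,dt\\ &\le Cn^{-3-p/2}\Big(n^p\int\varphi^2+n^{p+2}\int\varphi\,G\varphi\Big)\le Cn^{p/2-1}\int\varphi\le C\gamma_k .\end{aligned} \tag{6}$$

Given a large $k_0$, choose $k_1$ with $\sigma=\sum_{k=k_0}^{k_1}\gamma_k\ge1$, and let $Y=\sum_{k=k_0}^{k_1}Y_k$. By (5) and (6),
$$P\{Y>0\}\ge\frac{(\mathbb EY)^2}{\mathbb EY^2}\ge\frac{c\sigma^2}{\sigma+\sigma^2}\ge\frac c2,$$
with $c$ independent of $k_0$. On $\{Y>0\}$ the mean visits $B$ at some time $\nu\ge4^{k_0}$. Infinitely many visits thus occur with positive probability, and by the Hewitt–Savage law with probability one.

Now suppose $\sum\gamma_k<\infty$. Let $H_{n,k}$ be the event that $|\eta_i|\le\sqrt n$ for all $i\le2n$ and that $\eta^\nu\in B\cap A_k$ for some $\nu\in[n,2n)$. For $n\ge n_0$, Lemma 4.2 gives
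$$P(H_{n,k})\le C\lambda^{p-2}(1+\lambda)^{2p}e^{-c_0\lambda}\,\gamma_k,\qquad\lambda=2^{-k}\sqrt n . \tag{7}$$
Let $n$ run through the powers of $2$. Then $\lambda$ runs through a geometric progression of ratio $\sqrt2$. Since $p\ge3$, the sum of (7) over these $n$ is at most $C\gamma_k$. So a.s. only finitely many of these events occur.

Finite variance gives $\sum_j2^{j+1}P\{|\eta|^2>2^j\}<\infty$. Hence a.s. the truncation condition in $H_{n,k}$ holds for all large dyadic $n$. Finally, a.s. $0<|\eta^\nu|<1$ for large $\nu$, so that $\eta^\nu$ lies in some $A_k$. It follows that $B$ is visited only finitely often. □

It remains to prove (7). The idea is that the distribution of the first entrance point, suitably normalized, is a charge.

**4.2 Lemma** (entrance estimate). *Let $p\ge3$ and let $\eta$ be admissible and centered. There are $n_0,c_0,C>0$, depending only on the law of $\eta$, such that (7) holds for all $n\ge n_0$, all $k\ge1$ and all Borel sets $B$.*

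**Proof.** Let $\tilde q_l$ be the density of $T_l$ on the event $\{|\eta_i|\le\sqrt n,\ i\le l\}$. It is a convolution power of the restricted law. For $l$ beyond a fixed value it is continuous, being a convolution of two bounded integrable functions. We claim that there is $l_1\ge2$ such that, for large $n$,
$$\tilde q_l(s)\ge cl^{-p/2}\qquad\text{if } l_1\le l\le n,\ |s|\le4\sqrt l, \tag{8}$$
$$\tilde q_l(s)\le Cn^{-p/2}e^{-c_0|s|/\sqrt n}\qquad\text{if } n\le l\le3n. \tag{9}$$

For (8), observe that $q_l-\tilde q_l\le l\,P\{|\eta|>\sqrt n\}\sup q_{l-1}$. As $nP\{|\eta|>\sqrt n\}\to0$, the claim follows from (3).

For (9), centering gives $|\mathbb E[\eta;|\eta|\le\sqrt n]|\le\mathbb E|\eta|^2/\sqrt n$. Since $e^t\le1+t+t^2$ for $|t|\le1$, every unit vector $v$ satisfies
$$\mathbb E\big[e^{\langle v,\eta\rangle/\sqrt n};\,|\eta|\le\sqrt n\big]\le1+2\mathbb E|\eta|^2/n .$$
Applying this in the coordinate directions yields $\int_{|s|\ge t}\tilde q_j\le Ce^{-t/\sqrt{pn}}$ for $n/3\le j\le3n$. Now write $\tilde q_l=\tilde q_j*\tilde q_{l-j}$ with $j=\lfloor l/2\rfloor$. In the convolution integral at $s$, one of the two arguments has norm at least $|s|/2$, and the other factor is at most $Cn^{-p/2}$. This proves (9).

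Put $r=2^{-k}$ and $a=n^{p/2-1}e^{-c_0\lambda}$. By (9),
$$R(z):=\sum_{\nu=n}^{3n}\nu^p\tilde q_\nu(\nu z)\le Cn^2a\qquad\text{for }|z|\ge r. \tag{10}$$
Let $\tau$ be the first $\nu\ge n$ with $\eta^\nu\in B\cap A_k$. For $n\le\mu<2n$, let $\varphi_\mu$ be the density of $\eta^\mu$ on the event $\{\tau=\mu,\ |\eta_i|\le\sqrt n\text{ for }i\le\mu\}$. Put $\varphi=\sum_\mu\varphi_\mu$. Then $P(H_{n,k})\le\int\varphi$, and we may take $\varphi\le R\,\mathbf 1_{B\cap A_k}$.

Decomposing according to $\tau$ gives
$$R(z)\ge\sum_{\mu=n}^{2n-1}\int\varphi_\mu(w)\sum_{l=l_1}^{n}(\mu+l)^p\,\tilde q_l\big(\mu(z-w)+lz\big)\,dw . \tag{11}$$
This holds for almost every $z$, hence for every $z$ by continuity.

Let $z\in\operatorname{cl}A_k$ and $\rho=1/\big(2\sqrt n(1+\lambda)\big)$. Suppose $\sqrt{l_1}/n\le|z-w|\le\rho$, and put $M=n^2|z-w|^2$. Every integer $l\in[M,2M]$ satisfies $l_1\le l\le n/(1+\lambda)^2$. Consequently $\sqrt l\,|z|\le2$, and
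$$|\mu(z-w)+lz|\le2\sqrt M+2\sqrt l\le4\sqrt l .$$
By (8), the inner sum in (11) is at least $cn^pM^{1-p/2}=cn^2|z-w|^{2-p}$. By (10), these $w$ contribute at most $Ca$ to $G\varphi(z)$. The points with $|z-w|<\sqrt{l_1}/n$ contribute at most $Cn^{-2}\sup\varphi\le Ca$. Thus
$$\int_{|z-w|\le\rho}\varphi(w)|z-w|^{2-p}\,dw\le Ca\qquad(z\in\operatorname{cl}A_k). \tag{12}$$

In particular, a ball of radius $\rho$ centered in $A_k$ has $\varphi$-mass at most $Ca\rho^{p-2}$. The shell $A_k$ is covered by $C(1+r/\rho)^p\le C(1+\lambda)^{2p}$ such balls. So the points with $|z-w|>\rho$ contribute at most $Ca(1+\lambda)^{2p}$ to $G\varphi(z)$. Together with (12), this gives
$$G\varphi\le Ca(1+\lambda)^{2p}$$
on $\operatorname{cl}A_k$. The bound extends to all $z$ with an extra factor $2^{p-2}$, because a nearest point $z'\in\operatorname{cl}A_k$ satisfies $|z'-w|\le2|z-w|$ for all $w\in A_k$.

Since $n^2=\lambda^4r^{-4}$, we also have $\varphi(z)\le Ca(1+\lambda)^{2p}|z|^{-4}$. Hence $\varphi/\big(Ca(1+\lambda)^{2p}\big)$ is a charge on $B\cap A_k$, and
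$$\int\varphi\le Ca(1+\lambda)^{2p}r^{p-2}\gamma_k .$$
This is (7). □

The test determines both limits of the solution sets. For a finite-dimensional model and an open set $V\subset\mathbb R^d$, put
$$B_V=\{u\in\mathbb R^p\mid 0\notin\Phi(u,x)\text{ for all }x\in V\}.$$

**4.3 Theorem** (a.s. limits of exact solution sets). *Consider a finite-dimensional model with admissible $\eta$. Then, a.s.,*
$$\begin{aligned}\operatorname{Liminf}_\nu Z^\nu&=\{x\mid B_V\text{ is thin at }\bar u\text{ for every open }V\ni x\},\\ \operatorname{Limsup}_\nu Z^\nu&=\{x\mid \mathbb R^p\setminus B_V\text{ is thin at }\bar u\text{ for no open }V\ni x\}.\end{aligned}$$
*The first set consists of the strongly attained solutions. In particular, $Z^\nu\to\bar Z$ a.s. if and only if $B_V$ is thin at $\bar u$ for every open $V$ that meets $\bar Z$. Both limits are the same for all admissible laws on $\mathbb R^p$ with expectation $\bar u$.*

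**Proof.** Since $\Phi$ has closed graph, $\mathbb R^p\setminus B_V$ is a countable union of closed sets. The set $Z^\nu$ misses $V$ exactly when $\eta^\nu\in B_V$. A point belongs to the inner limit when each of its neighborhoods meets $Z^\nu$ for all large $\nu$, and to the outer limit when each meets $Z^\nu$ infinitely often. Apply Theorem 4.1 to $B_V$ and to its complement, for all $V$ in a countable base. This suffices because $B_V$ decreases as $V$ grows and Borel subsets of thin sets are thin. □

# 5 The Wiener test: Semialgebraic and smooth cases

For semialgebraic sets the series can be evaluated. We take $\bar u=0$ and $p\ge3$, passing to $B\times\mathbb R^2$ if necessary. For a pair $I$ of coordinate indices write $z=(y,w)$, where $w\in\mathbb R^2$ collects the coordinates in $I$ and $y=\pi_Iz\in\mathbb R^{p-2}$ the others. For $y\in[-2,2]^{p-2}$ and $0<r\le1$ put
$$a_I(y,r)=\operatorname{area}\{w\in[-2,2]^2\mid r(y,w)\in B\}.$$

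**5.1 Theorem** (thinness of semialgebraic sets). *A semialgebraic set $B$ fails to be thin at $0$ if and only if, for some pair $I$, the set*
$$D_I=\{y\mid\liminf_{r\to0}r^{-2}a_I(y,r)>0\}$$
*has nonempty interior. In particular, $B$ is thin if its tangent cone at $0$ has codimension at least three.*

**Proof.** We first replace area by a semialgebraic quantity. Consider the planar set that defines $a_I(y,r)$. Let $b_I(y,r)$ be the supremum of the products $st$ such that, for all $w_1$ in some interval of length $s$, the vertical section over $w_1$ contains an interval of length $t$. Put $b_I=0$ if there are no such $s,t>0$. Then $b_I$ is semialgebraic and $b_I\le a_I$.

The vertical sections have a bounded number of components. So do the sets of $w_1$ whose section contains an interval of a given length. Hence the set of $w_1$ whose section has measure greater than $t$ has measure at most $Cb_I/t$. Integrating in $t$,
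$$b_I\le a_I\le\int_0^4\min\{4,Cb_I/t\}\,dt\le Cb_I(1+|\log b_I|). \tag{13}$$
By (S1) and (13), $y\notin D_I$ if and only if $r^{-2}b_I(y,r)\to0$. So $D_I$ is semialgebraic, and it has nonempty interior exactly when it has positive measure.

Suppose some $D_I$ has positive measure. There are $\delta>0$ and a Borel set $D\subset D_I$ of positive measure such that $|y|\ge\delta$ and $a_I(y,r)\ge\delta r^2$ for all $y\in D$ and all $r=2^{-k}\le\delta$. For such $r$ define
$$\tilde\varphi(y,w)=\frac{\mathbf 1_B(r(y,w))}{a_I(y,r)}\quad\text{on }D\times[-2,2]^2,\qquad \tilde\varphi=0\quad\text{elsewhere}.$$
Its $y$-marginal is $\mathbf 1_D$, and $\tilde\varphi\le\delta^{-1}r^{-2}$. So its mass on any ball of radius $s$ is at most $C\min\{r^{-2}s^p,s^{p-2},1\}$, and
$$G\tilde\varphi\le C\int_0^\infty\min\{r^{-2}s^p,s^{p-2},1\}\,s^{1-p}\,ds\le Ck .$$
By (2), for a small fixed $c$ the function $ck^{-1}r^{-2}\tilde\varphi(z/r)$ is a charge on $B\cap\{\delta r\le|z|\le2\sqrt p\,r\}$. This region meets only shells $A_j$ with $|j-k|\le C$. Restricting the charge to these shells gives
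$$\sum_{|j-k|\le C}\gamma_j(B)\ge c/k .$$
Thus $B$ is not thin.

Conversely, suppose that every $D_I$ is null. Fix $I$ and put $h=\min\{1,r^{-2}b_I\}$. For rational $\varepsilon>0$, the function
$$y\mapsto\sup\{r\in[0,1]\mid h(y,r')\le\varepsilon\text{ for all }0<r'\le r\}$$
is semialgebraic, and it is positive and continuous almost everywhere. Hence $h(y',r)\to0$ as $(y',r)\to(y,0)$, for almost every $y$. The exceptional $y$ form a null semialgebraic set. Let $\Sigma_I$ be the union of its closure and $\{0\}$, so that $\dim\Sigma_I\le p-3$.

On the compact closure of the graph $\{(y,r,t)\mid t=h(y,r)\}$, the function $t\operatorname{dist}(y,\Sigma_I)$ vanishes wherever $r$ does. By (S2) there is $\delta>0$, which we take common to all $I$, such that
$$h(y,r)\operatorname{dist}(y,\Sigma_I)\le Cr^{2\delta}.$$
With (13) this gives, for small $r$,
$$a_I(y,r)\le Cr^{2+\delta/2}\qquad\text{if }\operatorname{dist}(y,\Sigma_I)\ge r^\delta. \tag{14}$$

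Let $\Sigma=\{z\in[-2,2]^p\mid\pi_Iz\in\Sigma_I\text{ for all }I\}$. A semialgebraic set of dimension at least $p-2$ has a coordinate projection to $\mathbb R^{p-2}$ with nonempty interior. Therefore $\dim\Sigma\le p-3$.

For $r=2^{-k}$, split $r^{-1}(B\cap A_k)$ into two parts. The part $E'$ consists of the points with $\operatorname{dist}(\pi_Iz,\Sigma_I)\ge r^\delta$ for some $I$, and $E''$ is the rest. By (14), $E'$ has volume at most $Cr^{2+\delta/2}$. By (S2), $E''$ lies within distance $s=Cr^\theta$ of $\Sigma$, for some $\theta>0$. By (S3), it is covered by $Cs^{3-p}$ balls of radius $2s$.

Take a charge on $B\cap A_k$ and rescale it by (2). The result satisfies $\tilde\varphi\le r^{-2}$ and $G\tilde\varphi\le1$. Its mass on $E'$ is at most $Cr^{\delta/2}$, and its mass on each of the balls is at most $(2s)^{p-2}$. Hence
$$\gamma_k(B)\le C\big(2^{-k\delta/2}+2^{-k\theta}\big),$$
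and $B$ is thin.

Finally, $D_I$ lies in the image under $\pi_I$ of the tangent cone $\operatorname{Limsup}_{r\to0}r^{-1}B$. This gives the last assertion. □

For a planar semialgebraic set, the theorem says that infinitely many visits occur exactly when the area within distance $r$ of the expectation is at least $cr^4$ for small $r$. For example, an admissible centered mean enters the cusp $\{0<z_1,\ 0<z_2<z_1^j\}$, $j\in\mathbb N$, infinitely often if and only if $j\le3$.

Convergence in probability obeys a different rule. For semialgebraic $B$, the indicator $\mathbf 1_B(\bar u+rz)$ is constant for small $r>0$. Theorem 3.2 and Scheffé's lemma therefore give
$$P\{\eta^\nu\in B\}\to0\iff\{z\mid\bar u+rz\in B\text{ for all small }r>0\}\text{ has empty interior.} \tag{15}$$

**5.2 Corollary** (computability). *In Theorem 4.3, suppose that $\Phi$ is semialgebraic. Then the a.s. inner and outer limits of $Z^\nu$ are semialgebraic. If $\bar u$ and the coefficients defining $\Phi$ are algebraic numbers, both limits are computable, and it is decidable whether $Z^\nu\to\bar Z$ a.s.*

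**Proof.** It suffices to let $V$ range over open balls. Written in terms of $b_I$, the condition of Theorem 5.1 is a first-order formula in the center and radius of $V$. Apply quantifier elimination. □

We now drop the finite-dimensional structure and consider
$$\bar S=F+N,\qquad S^\nu=F^\nu+N,\qquad F=\mathbb Ef(\xi,\cdot\,),\qquad F^\nu=\nu^{-1}\sum_{i=1}^\nu f(\xi_i,\cdot\,).$$
Polynomial mappings are identified with their coefficient vectors.

**5.3 Theorem** (smooth generalized equations). *Let $\bar x\in\bar Z$, and assume:*

(a) *$N:\mathbb R^d\rightrightarrows\mathbb R^m$ has closed semialgebraic graph;*

(b) *for some $\alpha>0$, $\operatorname{dist}(0,\bar S(x))\ge c|x-\bar x|^\alpha$ near $\bar x$;*

(c) *for some integer $K\ge4\alpha$, $f$ is measurable in $\xi$ and of class $C^{K+1}$ on a fixed closed ball around $\bar x$, with integrable $C^{K+1}$-norm;*

(d) *the Taylor polynomial $\eta(\xi)$ of degree $K$ of $f(\xi,\cdot\,)$ at $\bar x$, minus its expectation $\bar u$, is an admissible random vector in a linear space $L$ of polynomial mappings that contains the constants.*

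*For a sufficiently small closed ball $V$ around $\bar x$, define the semialgebraic set*
$$B=\{u\in\bar u+L\mid 0\notin u(x)+N(x)\text{ for all }x\in V\}.$$
*Then $\bar x$ is strongly attained if and only if $B$ is thin at $\bar u$ in $\bar u+L$. Otherwise, a.s., $Z^\nu\cap V=\emptyset$ for infinitely many $\nu$. Which case occurs depends only on $N$, $\bar u$ and $L$.*

**Proof.** Take $\bar x=0$, $p=\dim L$ and $r_\nu=\nu^{-1/2}\log\nu$. By Taylor's formula, the LLN and the law of the iterated logarithm, there is a deterministic $C_0$ such that, a.s. for large $\nu$,
$$|F(x)-\bar u(x)|\le C_0|x|^{K+1},\quad |F^\nu(x)-\eta^\nu(x)|\le C_0|x|^{K+1},\quad |\eta^\nu-\bar u|\le r_\nu . \tag{16}$$
Since $K+1>\alpha$, assumption (b) shows that, for small $V$, every polynomial $u\in\bar u+L$ satisfies
$$x\in V,\quad\operatorname{dist}(0,u(x)+N(x))\le C_0|x|^{K+1}\quad\Longrightarrow\quad|x|^\alpha\le C|u-\bar u|. \tag{17}$$
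Let $x\in V$ solve either $S^\nu(x)\ni0$, or $\eta^\nu(x)+b+N(x)\ni0$ for a constant $b$ with $|b|\le\nu^{-2}$. By (16) and (17), $|x|^\alpha\le Cr_\nu$. As $(K+1)/\alpha>4$, for large $\nu$ all such points satisfy
$$|F^\nu(x)-\eta^\nu(x)|\le\nu^{-2}. \tag{18}$$

For $u\notin B$, choose semialgebraically a solution $x(u)\in V$ of $u(x)+N(x)\ni0$. There is a semialgebraic set $\Sigma\subset\bar u+L$ of dimension less than $p$ that contains the boundary of $B$ and all discontinuities of $x(\cdot)$. By (3) and (S3),
$$P\{|\eta^\nu-\bar u|\le r_\nu,\ \operatorname{dist}(\eta^\nu,\Sigma)\le\nu^{-2}\}\le C\nu^{p/2}\nu^{-2}r_\nu^{p-1}=C\nu^{-3/2}(\log\nu)^{p-1}.$$
This is summable. So, a.s. for large $\nu$, the connected set $\{\eta^\nu+b\mid|b|\le\nu^{-2}\}$ avoids $\Sigma$. It lies in $\bar u+L$ by (d), and it is either contained in $B$ or disjoint from $B$.

Fix such a $\nu$. If $\eta^\nu\notin B$, the map
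$$b\mapsto(F^\nu-\eta^\nu)\big(x(\eta^\nu+b)\big)$$
is continuous, and by (18) it sends the ball $\{|b|\le\nu^{-2}\}$ into itself. Brouwer's theorem gives a fixed point $b$, and then $x(\eta^\nu+b)\in Z^\nu\cap V$.

Conversely, let $x\in Z^\nu\cap V$ and put $b=(F^\nu-\eta^\nu)(x)$. Then $|b|\le\nu^{-2}$ and $\eta^\nu+b\notin B$, so $\eta^\nu\notin B$.

Thus, a.s. for large $\nu$, $Z^\nu\cap V=\emptyset$ if and only if $\eta^\nu\in B$. The points of $Z^\nu\cap V$ tend to $\bar x$, so Theorem 4.1 gives the dichotomy. By (17), shrinking $V$ does not change $B$ near $\bar u$, which proves the last assertion. □

If $F$ is analytic, then (b) holds at every isolated solution, by the subanalytic form of Łojasiewicz's inequality. The final example separates the three notions of Definition 2.1.

**5.4 Example** (a threshold in the number of equations). *For $x=(v,t)\in\mathbb R^n\times\mathbb R$, with $n\ge2$ even, let*
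$$F(x)=(2tv,\ |v|^2-t^2),\qquad S(\xi,x)=F(x)+M(\xi)x-b(\xi),$$
*where the matrix–vector pair $(M,b)$ is centered and admissible. The only true solution is $\bar x=0$. It is weakly attained and is not essential. For $n=2$, the sampled system a.s. has no solution at all for infinitely many $\nu$. For $n\ge4$, the solution is strongly attained.*

**Detail.** Since $|F(x)|=|x|^2$, the solutions of $F(x)+Mx=b$ tend to $0$ with $(M,b)$. So only solvability is at issue. Let $B$ be the semialgebraic set of pairs for which there is no solution, and write $b=(b',b'')\in\mathbb R^n\times\mathbb R$.

We first show that the tangent cone of $B$ at $0$ lies in $\{b'=0\}$. Let $r_k^{-1}(M_k,b_k)\to(M,b)$ with $r_k\to0$ and $b'\ne0$. After the substitution $x\mapsto\sqrt{r_k}\,x$, the equation has parameters $(r_k^{-1/2}M_k,r_k^{-1}b_k)\to(0,b)$. The equation $F(x)=b$ is solved by $v=b'/(2t)$, where $t>0$ satisfies $|b'|^2/(4t^2)-t^2=b''$. The Jacobian determinant there is $-4(2t)^{n-1}|x|^2\ne0$. By the implicit function theorem, $(M_k,b_k)\notin B$ for large $k$.

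The tangent cone thus has codimension at least $n$. By (15), $\bar x$ is weakly attained. For $n\ge4$, Theorems 5.1 and 4.1 show that it is strongly attained.

Next let $J$ be a skew-symmetric orthogonal $n\times n$ matrix and $M_0=\operatorname{diag}(J,0)$. We claim that, for small $r$, the set $B$ contains all pairs with
$$\|M-rM_0\|\le r/7,\qquad r/2\le b''\le2r,\qquad|b'|\le r^{3/2}/7 . \tag{19}$$
A solution would satisfy $|x|^2\le2r|x|+3r$, hence $|x|\le2\sqrt r$. The last equation would then give $|v|^2\ge r/2-4r^{3/2}\ge r/4$. On the other hand, the inner product of the first $n$ equations with $Jv/|v|$ gives
$$r|v|\le\tfrac17r|x|+|b'|\le\tfrac37r^{3/2},$$
which contradicts $|v|\ge\sqrt r/2$.

So $\bar x$ is not essential. For $n=2$, let $I$ consist of the two coordinates of $b'$. By (19), $a_I(y,r)\ge\pi r/49$ for small $r$ on an open set of $y$. By Theorem 5.1, $B$ is not thin, and by Theorem 4.1 it is a.s. visited infinitely often.

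For $n=4$, (19) and Theorem 3.2 give $P\{Z^\nu=\emptyset\}\ge c/\nu$ for large $\nu$. The solution is then strongly attained although the probabilities of failure are not summable. □

# References

[1] Norkin V.I., Wets R.J-B., On a strong graphical law of large numbers for random semicontinuous mappings, Vestnik St. Petersburg Univ., Ser. 10, no. 3 (2013), 102–111.

[2] Shapiro A., Xu H., Uniform laws of large numbers for set-valued mappings and subdifferentials of random functions, J. Math. Anal. Appl., 325 (2007), 1390–1399.

[3] Rockafellar R.T., Wets R.J-B., Variational Analysis. Springer, 1998.

[4] King A.J., Rockafellar R.T., Asymptotic theory for solutions in statistical estimation and stochastic programming, Math. Oper. Res., 18 (1993), 148–162.

[5] Gürkan G., Özge A.Y., Robinson S.M., Sample-path solution of stochastic variational inequalities, Math. Program., 84 (1999), 313–333.

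[6] Shapiro A., Dentcheva D., Ruszczyński A., Lectures on Stochastic Programming: Modeling and Theory. SIAM, 2009.

[7] Fort M.K., Essential and non essential fixed points, Amer. J. Math., 72 (1950), 315–322.

[8] Anisimov V.V., Pflug G.Ch., Z-theorems: limits of stochastic equations, Bernoulli, 6 (2000), 917–938.

[9] Nutz M., San Martín J., Tan X., Convergence to the mean field game limit: a case study, Ann. Appl. Probab., 30 (2020), 259–286.

[10] Salim A., A strong law of large numbers for random monotone operators, arXiv:1910.04405.

[11] Le T., Graphical stability of set-valued integrals under measure perturbations, arXiv:2607.19035.

[12] Tian L., Royset J.O., Lipschitzian SLLNs for random functions, arXiv:2607.20411.

[13] Itô K., McKean H.P., Potentials and the random walk, Illinois J. Math., 4 (1960), 119–132.

[14] Dal Maso G., Mosco U., Wiener's criterion and Γ-convergence, Appl. Math. Optim., 15 (1987), 15–63.

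[15] Kaiser T., Dirichlet regularity of subanalytic domains, Trans. Amer. Math. Soc., 360 (2008), 6573–6594.

[16] Benjamini I., Pemantle R., Peres Y., Martin capacity for Markov chains, Ann. Probab., 23 (1995), 1332–1346.

[17] Bhattacharya R.N., Ranga Rao R., Normal Approximation and Asymptotic Expansions. Wiley, 1976.

[18] Bochnak J., Coste M., Roy M.-F., Real Algebraic Geometry. Springer, 1998.

[19] van den Dries L., Tame Topology and O-minimal Structures. Cambridge University Press, 1998.

[20] Wongkew R., Volumes of tubular neighbourhoods of real algebraic varieties, Pacific J. Math., 159 (1993), 177–184.

**On a Wiener test for the strong law of large numbers and the solutions of sample average inclusions**

**Summary.** Consider iid random vectors with finite variance, some finite sum of which has a bounded density. We prove that their sample mean visits a Borel set infinitely often if and only if a Wiener series of density-constrained capacities diverges. For stochastic inclusions that depend on the sample through such a mean, this identifies the almost sure inner and outer limits of the exact solution sets, without boundedness of the mappings or regularity of the solutions. For semialgebraic data the test reduces to a decidable condition on planar cross-sections. It extends to smooth generalized equations with a semialgebraic set-valued part, under a Hölder error bound and a nondegeneracy condition on the random Taylor coefficients. Examples show that almost sure approximation by exact solutions lies strictly between essentiality and approximation in probability.

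**Keywords:** strong law of large numbers, Wiener test, stochastic generalized equations, sample average approximation, semialgebraic sets.
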